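\documentclass{article}
\usepackage{parskip}
\usepackage[margin=70pt]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\operatorname{E}}
\newcommand{\B}{\mathbb B}
\newcommand{\Sp}{\mathbb S}
\newcommand{\CLT}{\operatorname{CLT}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A necessary and sufficient condition for the central limit theorem for random processes with space varying memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study almost surely convergent series $X_k=\sum_{j\ge0}(j+1)^{-D}\eps_{k-j}$ with independent and identically distributed innovations in a separable Banach space. The exponent $D$ either has a continuous functional calculus on $[1/2,\infty]$, as multiplication by any measurable $d>1/2$ in $L^p(\mu)$ does, or is a bounded operator with spectrum in the strip $0<\re z<1$. We prove that the partial sums, normalized by $\sqrt n\sum_{j\le n}j^{-D}$, converge in distribution if and only if independent copies of $X_0$ satisfy the central limit theorem. The functional central limit theorem then holds without any further moment condition. In the first case long, borderline and short memory may be present at the same time.
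\end{abstract}

\section{Introduction}
A stationary sequence of square integrable random variables has long memory when its autocovariances fail to be absolutely summable. A basic example is the moving average of centred independent and identically distributed (i.i.d.) variables with coefficients $(j+1)^{-d}$. Its partial sums are of order $n^{3/2-d}$ if $1/2<d<1$, of order $\sqrt n\ln n$ if $d=1$, and of order $\sqrt n$ if $d>1$. In the first case they lead to fractional Brownian motion (Davydov~\cite{Dav}). Accounts of the subject are given by Samorodnitsky~\cite{Sam} and by Giraitis, Koul and Surgailis~\cite{GKS}.

When the observations are functions on a set $\Sp$, the exponent may change from point to point. Characiejus and Ra\v ckauskas~\cite{CR13} introduced the model
\begin{equation*}
X_k(s)=\sum_{j=0}^\infty(j+1)^{-d(s)}\eps_{k-j}(s),\qquad s\in\Sp,
\end{equation*}
with centred i.i.d.\ processes $\eps_k$ of variance $\sigma^2(s)$. They proved the central limit theorem in $L^2(\mu)$ in two cases. In the first, $1/2<d<1$ everywhere, the normalization is $n^{3/2-d(s)}$, and
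\begin{equation}\label{eq:CR}
\int_\Sp\frac{\sigma^2}{(1-d)^2}\,\mathrm d\mu<\infty,\qquad\int_\Sp\frac{\sigma^2}{(1-d)(2d-1)}\,\mathrm d\mu<\infty.
\end{equation}
In the second, $d=1$ everywhere and $\sigma^2$ is integrable. Their functional version~\cite{CR14} of these results needs a moment of order greater than two unless $\operatorname{ess\,sup}d<1$.

The model is a linear process with coefficients $(j+1)^{-D}$, where $D$ is multiplication by $d$. Ra\v ckauskas and Suquet~\cite{RS11} had treated self-adjoint operators $D$ that commute with the covariance of the innovations. D\"uker~\cite{Duk} extended the results of \cite{CR13,CR14} for $1/2<d<1$ to bounded normal operators, under analogous restrictions. D\"uker, Ruiz-Medina and Zoubouloglou~\cite{DRZ} consider nonlinear functions of Gaussian sequences whose autocovariance operators share an eigenbasis; their functional theorem requires the scaling exponents to stay away from $1/2$. All these works give sufficient conditions in Hilbert spaces. In an arbitrary separable Banach space, a linear process inherits the central limit theorem from its innovations if the norms of the coefficients are summable (Ra\v ckauskas and Suquet~\cite{RS10}; see Merlev\`ede, Peligrad and Utev~\cite{MPU97} for Hilbert spaces). That assumption excludes long memory.

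We work in an arbitrary separable Banach space and normalize by $\sqrt n\sum_{j\le n}j^{-D}$. Two classes of exponents are allowed. The first contains multiplication by any measurable $d>1/2$ in $L^p(\mu)$ and by any continuous $d>1/2$ in $C(\Sp)$. The second consists of all bounded operators, normal or not, with spectrum in $0<\re z<1$. Provided that the series defining $X_k$ converges, Theorem~\ref{thm} shows that the central limit theorem for $\{X_k\}$, its functional version, and the classical central limit theorem for independent copies of $X_0$ are equivalent.

In $L^2(\mu)$ the criterion reads $\E X_0=0$ and $\E\|X_0\|^2<\infty$. The function $d$ may approach $1/2$ and may cross $1$, and no weight is needed near $d=1$. For the normalization $n^{3/2-d(s)}$ with $1/2<d<1$, we deduce that \eqref{eq:CR} is necessary and that it already implies the functional theorem. For the normal operators of \cite{Duk} we obtain a weaker integral condition, which is also necessary.

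Section~\ref{sec:pre} describes the model, the normalizing operators and the tools that we use. Section~\ref{sec:clt} contains the theorem, its consequences and their proofs.

\section{Some preliminaries}\label{sec:pre}
Let $\B$ be a real separable Banach space; complex spaces are regarded as real ones. Let $L(\B)$ be the algebra of bounded operators on $\B$. Limits of operators are always taken in the operator norm. We assume one of the following conditions.
\begin{enumerate}
\item[(D1)] There is a bounded, linear and multiplicative map $\varphi\mapsto\varphi(D)$ from the continuous real functions on the compact interval $[1/2,\infty]$ into $L(\B)$ that sends $1$ to $I$. For $x\ge1$, the operator $x^{-D}$ is the image of $\lambda\mapsto x^{-\lambda}$, extended to $\lambda=\infty$ by continuity. The operator $A$ is the image of $\lambda\mapsto\max(1-\lambda,0)$.
\item[(D2)] $D\in L(\B)$, and the spectrum of its complexification lies in $\{z:0<\re z<1\}$. Here $x^{-D}:=\exp(-D\ln x)$ and $A:=I-D$.
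\end{enumerate}

Condition (D1) holds with $\varphi(D)f=(\varphi\circ d)f$ in two main examples. One is a separable space $L^p(\mu)$, $1\le p<\infty$, over a $\sigma$-finite measure space $(\Sp,\mathcal S,\mu)$, with measurable $d:\Sp\to(1/2,\infty)$. The other is $C(\Sp)$ for a compact metric space $\Sp$, with continuous $d>1/2$. It also holds for every self-adjoint $D\ge I/2$ on a Hilbert space.

Let $\{\eps_k:k\in\mathbb Z\}$ be i.i.d.\ random elements of $\B$. We assume throughout that the series
\begin{equation}\label{eq:X}
X_k:=\sum_{i=1}^\infty i^{-D}\eps_{k+1-i}
\end{equation}
converges almost surely in $\B$. No moments are assumed. Put
\begin{equation*}
S_n:=\sum_{k=1}^nX_k,\qquad h_n:=\sum_{i=1}^ni^{-D},\qquad X^{(L)}:=\sum_{i\ge L}i^{-D}\eps_{1-i},\qquad x^A:=\exp(A\ln x),
\end{equation*}
with empty sums equal to zero. All the operators built from $D$ commute. The letter $C$ denotes constants that may depend on $D$ and on the law of $\eps_0$, unless stated otherwise.

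The first proposition collects the properties of $D$ that we need.
\begin{prp}\label{prp:h}
There are $n_0$ and $\gamma>0$ such that $h_n$ is invertible for $n\ge n_0$ and the following hold.
\begin{enumerate}[(i)]
\item We have
\begin{equation}\label{eq:decay}
\|x^{-D}\|\le Cx^{-\gamma}\quad(x\ge1),\qquad\|x^{-D}-y^{-D}\|\le C(y-x)x^{-1-\gamma}\quad(2\le x\le y).
\end{equation}
\item $\|h_n^{-1}h_m\|\le C$ and $\|h_n^{-1}m^{-D}\|\le C/m$ for $1\le m\le n$, $n\ge n_0$. Also $\|x^A\|\le C$ for $0<x\le1$.
\item The operators $P_n:=nh_n^{-1}n^{-D}$ converge to $A$. As $n\to\infty$, uniformly for $m/n$ in compact subsets of $(0,\infty)$,
\begin{equation}\label{eq:rv}
h_n^{-1}h_m-(m/n)^A\to0,\qquad nh_n^{-1}m^{-D}-A(m/n)^{A-I}\to0.
\end{equation}
\item There are $J\in L(\B)$ and a convergent sequence $J_n\in L(\B)$ such that $J_nP_n=J$, and the operators $(I-J)x^{-D}$ satisfy the bounds \eqref{eq:decay} with $\gamma=2/3$.
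\end{enumerate}
\end{prp}
\begin{proof}
Assume (D1). It suffices to estimate the corresponding functions of $\lambda$ uniformly. The function $h_n(\lambda)=\sum_{i\le n}i^{-\lambda}$ is at least $1$, so $h_n$ is invertible. Part (i) holds with $\gamma=1/2$ because $\lambda2^{-\lambda}$ is bounded. Part (ii) follows from $m^{1-\lambda}\le h_m(\lambda)\le h_n(\lambda)$ and $\max(1-\lambda,0)\ge0$. The operator $P_n$ is the image of
\begin{equation*}
p_n(\lambda)=\Big(\frac1n\sum_{i=1}^n(i/n)^{-\lambda}\Big)^{-1}.
\end{equation*}
These functions are nonincreasing and converge pointwise to the continuous function $\max(1-\lambda,0)$ on a compact interval. Hence they converge uniformly, and $P_n\to A$. For (iv), take a continuous $\chi$ equal to $1$ on $[1/2,2/3]$ and to $0$ on $[3/4,\infty]$. Put $J=\chi(D)$ and $J_n=(\chi/p_n)(D)$, the quotient being $0$ on $[3/4,\infty]$.

Assume (D2). The spectral radius formula gives $\gamma,\beta\in(0,1)$ such that $\|x^{-D}\|\le Cx^{-\gamma}$ for $x\ge1$ and $\|x^A\|\le Cx^\beta$ for $0<x\le1$. Differentiation in $x$ completes the proof of (i). Dominated convergence with the majorant $Cx^{\beta-1}$ gives
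\begin{equation*}
n^{D-I}h_n=\frac1n\sum_{i=1}^n(i/n)^{-D}\to\int_0^1x^{-D}\,\mathrm dx=A^{-1}.
\end{equation*}
So $h_n$ is invertible for large $n$, and $P_n\to A$. The same majorant bounds $n^{D-I}h_m$ for $m\le n$. Thus (ii) follows from $h_n^{-1}h_m=P_nn^{D-I}h_m$ and $mh_n^{-1}m^{-D}=P_n(m/n)^A$. In (iv) take $J=I$ and $J_n=P_n^{-1}$.

It remains to prove \eqref{eq:rv}. In both cases $h_i^{-1}h_{i-1}=I-P_i/i=\exp(-A/i+o(1/i))$, and the exponents commute. Taking the product over the $i$ between $m$ and $n$ gives the first relation. The second follows from $nh_n^{-1}m^{-D}=(n/m)P_mh_n^{-1}h_m$.
\end{proof}

Let $Y_1,Y_2,\ldots$ be independent copies of a random element $Y$ of $\B$. We write $Y\in\CLT(\B)$ if $n^{-1/2}(Y_1+\dots+Y_n)$ converges in distribution, and we put
\begin{equation*}
\kappa(Y):=\sup_nn^{-1/2}\E\|Y_1+\dots+Y_n\|,\qquad\Lambda(Y):=\sup_{x>0}xP(\|Y\|>x)^{1/2}.
\end{equation*}
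Convergence in distribution is denoted by $\Rightarrow$. We use the following known facts. For (F1), (F2) and (F4), see Ledoux and Talagrand~\cite[Chapters 2, 6 and 10]{LT}.
\begin{enumerate}
\item[(F1)] $Y\in\CLT(\B)$ if and only if the sequence $n^{-1/2}(Y_1+\dots+Y_n)$ is tight. In that case $\E Y=0$, $\kappa(Y)<\infty$ and $x^2P(\|Y\|>x)\to0$ as $x\to\infty$.
\item[(F2)] (Pisier~\cite{Pis}.) $Y\in\CLT(\B)$ if and only if for every $\eta>0$ there is a centred $Y'$ with finitely many values such that $\kappa(Y-Y')<\eta$.
\item[(F3)] (Kuelbs~\cite{Kue}.) If $Y\in\CLT(\B)$, the polygonal lines with vertices $(k/n,n^{-1/2}\sum_{j\le k}Y_j)$ converge in distribution in $C([0,1];\B)$ to a Wiener process with the covariance of $Y$.
\item[(F4)] Let $\xi_1,\ldots,\xi_m$ be independent and symmetric, with partial sums $V_j$. For a closed absolutely convex set $K$, L\'evy's inequality states that
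\[P(V_j\notin K\text{ for some }j\le m)\le2P(V_m\notin K).\]
Replacing each $\xi_j$ by $\xi_j\one\{\|\xi_j\|\le\tau\}$ does not increase $\E\|V_m\|$. By the Hoffmann-J{\o}rgensen inequality, with an absolute constant $C$,
\[\E\|V_m\|^4\le C(\E\|V_m\|)^4+C\sum_j\E\|\xi_j\|^4.\]
\item[(F5)] Let $Y_n$ and $Y_{n,L}$ be random elements of a separable Banach space such that $\limsup_n\E\|Y_n-Y_{n,L}\|\to0$ as $L\to\infty$. If every sequence $\{Y_{n,L}\}_n$ is tight, so is $\{Y_n\}$. If $Y_{n,L}\Rightarrow G_L$ for every $L$, then $Y_n$ and $G_L$ converge in distribution to a common limit. This follows from Prokhorov's theorem and the completeness of the bounded Lipschitz metric.
\end{enumerate}

In particular, $\CLT(\B)$ is a linear space that is closed for $\kappa$. By Jensen's inequality, conditional expectations do not increase $\kappa$. By (F2) and the finite-dimensional central limit theorem, they therefore preserve $\CLT(\B)$.

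For operators $c_1,\ldots,c_m$, put $v(c):=\|c_m\|+\sum_{j<m}\|c_{j+1}-c_j\|$. Summation by parts gives, for $y_j\in\B$,
\begin{equation}\label{eq:abel}
\Big\|\sum_{j=1}^mc_jy_j\Big\|\le v(c)\max_{k\le m}\Big\|\sum_{j=1}^ky_j\Big\|,\qquad\kappa\Big(\sum_{j=1}^mc_j\eps_j\Big)\le v(c)\sqrt m\,\kappa(\eps_0).
\end{equation}
The second inequality uses $\kappa(\eps_1+\dots+\eps_k)\le\sqrt k\,\kappa(\eps_0)$.

Next, we compare $X_0$ with $\eps_0$.
\begin{prp}\label{prp:X}
\begin{enumerate}[(i)]
\item If $X_0$ is integrable, then so is $\eps_0$, and $h_n\E\eps_0\to\E X_0$, $h_n^{-1}\E X_0\to\E\eps_0$.
\item If $X_0\in\CLT(\B)$, then $\eps_0\in\CLT(\B)$ and $\kappa(X^{(L)})\to0$ as $L\to\infty$.
\item Let $\eps_0\in\CLT(\B)$ and $Q\in L(\B)$. Suppose that the operators $Qx^{-D}$ satisfy the bounds \eqref{eq:decay} with some $\gamma>1/2$. Then $\sum_iQi^{-D}\eps_{1-i}$ converges almost surely, whether or not \eqref{eq:X} does, and its sum belongs to $\CLT(\B)$.
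\end{enumerate}
\end{prp}
\begin{proof}
(i) The two terms of $X_0=\eps_0+X^{(2)}$ are independent, so both are integrable. Let $\mathcal F_n$ be generated by $\eps_0,\ldots,\eps_{1-n}$. Then
\begin{equation*}
\E[X_0\mid\mathcal F_n]=\sum_{i\le n}i^{-D}\eps_{1-i}+\E X_0-h_n\E\eps_0.
\end{equation*}
The left-hand side and the sum on the right both tend to $X_0$ almost surely. This proves the first limit. The second follows because $h_n^{-1}$ is bounded, by Proposition~\ref{prp:h}(ii) with $m=1$.

(ii) By (i), $\E\eps_0=0$. Hence $\eps_0=\E[X_0\mid\mathcal F_1]\in\CLT(\B)$ and $X^{(L)}=X_0-\E[X_0\mid\mathcal F_{L-1}]$. Given $\eta>0$, choose $Y'$ for $X_0$ as in (F2). Let $Y$ be its conditional expectation given $\eps_0,\eps_{-1},\ldots$. Then
\begin{equation*}
\kappa(X^{(L)})\le2\eta+\kappa(Y-\E[Y\mid\mathcal F_{L-1}]).
\end{equation*}
The last variable is centred, lies in a fixed finite-dimensional space and tends to zero in mean square. So the last term tends to zero.

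(iii) Let $2\le a\le b$. Cut the sum below at $a,2a,4a,\ldots$ and apply \eqref{eq:abel} to each piece. This gives
\begin{equation*}
\kappa\Big(\sum_{i=a}^bQi^{-D}\eps_{1-i}\Big)\le C\sum_{r\ge0}(2^ra)^{1/2-\gamma}\le Ca^{1/2-\gamma}.
\end{equation*}
The series thus converges in mean, and almost surely by the It\^o--Nisio theorem. By Fatou's lemma the bound also holds for $b=\infty$, so the sum is a $\kappa$-limit of elements of $\CLT(\B)$.
\end{proof}

\section{The central limit theorem}\label{sec:clt}
Let $\zeta_n$ be the polygonal line with vertices $(k/n,S_k)$, $0\le k\le n$. It is a random element of $C([0,1];\B)$, which carries the supremum norm $\|\cdot\|_\infty$. To describe the limit, put $F(x):=x^A$ for $x>0$, $F(x):=0$ for $x\le0$, and $k_t(u):=F(t-u)-F(-u)$.

\begin{thm}\label{thm}
Let $\B$ be a separable Banach space, let \textup{(D1)} or \textup{(D2)} hold, and let $\{\eps_k\}$ be i.i.d.\ and such that \eqref{eq:X} converges almost surely. The following are equivalent:
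\begin{enumerate}[(i)]
\item $X_0\in\CLT(\B)$;
\item the sequence $n^{-1/2}h_n^{-1}S_n$ is tight in $\B$;
\item $n^{-1/2}h_n^{-1}S_n$ converges in distribution in $\B$;
\item $n^{-1/2}h_n^{-1}\zeta_n$ converges in distribution in $C([0,1];\B)$.
\end{enumerate}
The limit $\mathcal G$ in \textup{(iv)} is centred Gaussian. For $f,g\in\B^*$ and $t,t'\in[0,1]$,
\begin{equation}\label{eq:cov}
\E\big[f(\mathcal G(t))\,g(\mathcal G(t'))\big]=\int_{\mathbb R}\E\big[f(k_t(u)\eps_0)\,g(k_{t'}(u)\eps_0)\big]\,\mathrm du.
\end{equation}
\end{thm}

The criterion can often be expressed through the innovations. In the function spaces below, $\sigma^2(s):=\E|\eps_0(s)|^2\in[0,\infty]$.
\begin{cor}\label{cor:1}
Let the assumptions of Theorem~\ref{thm} hold.
\begin{enumerate}[(1)]
\item If \eqref{eq:decay} holds with some $\gamma>1/2$, then \textup{(i)--(iv)} are equivalent to $\eps_0\in\CLT(\B)$. This covers $C(\Sp)$ with continuous $d>1/2$, and every $D\in L(\B)$ with spectrum in $1/2<\re z<1$.
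\item Let $\B=L^p(\mu)$, $1\le p<\infty$, and let $d:\Sp\to(1/2,\infty)$ be measurable. Then \textup{(i)--(iv)} hold if and only if $\E\eps_0=0$,
\begin{equation*}
\int_\Sp\sigma^p\Big(1+\frac1{2d-1}\Big)^{p/2}\,\mathrm d\mu<\infty,
\end{equation*}
and, when $p>2$, $x^2P(\|X_0\|>x)\to0$ as $x\to\infty$.
\end{enumerate}
\end{cor}
\begin{proof}
Part (1) follows from Proposition~\ref{prp:X}(ii) and (iii). For (2) we use the following criterion (Pisier and Zinn~\cite{PZ}; \cite[Chapters 9 and 10]{LT}). A centred $Y$ belongs to $\CLT(L^p(\mu))$ if and only if $\int(\E Y^2(s))^{p/2}\mu(\mathrm ds)<\infty$ and, when $p>2$, $x^2P(\|Y\|>x)\to0$.

If $\eps_0$ is centred, then $\E X_0^2(s)=\sigma^2(s)\sum_ii^{-2d(s)}$ almost everywhere. The last sum lies between $1+1/(2d(s)-1)$ and half of that number. Finally, by Proposition~\ref{prp:X}(i), an integrable $X_0$ is centred exactly when $\eps_0$ is.
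\end{proof}

The second consequence concerns the normalization of \cite{CR13,CR14,Duk}. We allow complex $d$, so that the spectral theorem carries the result over to the normal operators of \cite{Duk}. It is proved after the theorem.
\begin{cor}\label{cor:2}
Let $\B$ be a separable real or complex space $L^2(\mu)$, and let $d$ be a bounded measurable scalar function with $1/2<\re d<1$. Let $D$ and $n^{-H}$ be multiplication by $d$ and by $n^{d-3/2}$, and suppose that \eqref{eq:X} converges almost surely. Then $n^{-H}S_n$ is tight if and only if
\begin{equation}\label{eq:sharp}
\int_\Sp\frac{\sigma^2}{|1-d|^2}\,\mathrm d\mu<\infty,\qquad\int_\Sp\frac{\sigma^2}{2\re d-1}\,\mathrm d\mu<\infty,\qquad\E\eps_0=0.
\end{equation}
In that case $n^{-H}\zeta_n$ converges in distribution in $C([0,1];\B)$ to a centred Gaussian process.
\end{cor}

\begin{remark}
For real $d$ the integral conditions in \eqref{eq:sharp} are equivalent to \eqref{eq:CR}, because
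\[\frac1{(1-d)(2d-1)}=\frac1{1-d}+\frac2{2d-1}.\]
For $d=1$ we have $h_n\sim\ln n$ and $A=0$, so $\mathcal G$ is a Wiener process. Under the assumptions of \cite{CR13}, the series \eqref{eq:X} converges in mean square and hence almost surely. The corollaries therefore contain both parts of the main result of \cite{CR13}.

They also remove the additional moment conditions from \cite[Theorems 1 and 2]{CR14} and \cite[Theorem 2.2]{Duk}. The weight $(1-\re d)^{-2}$ of \cite{Duk} is replaced by $|1-d|^{-2}$. The equivalence of (iii) and (iv) depends on the form of the coefficients: a linear process can satisfy the central limit theorem and fail the functional one \cite[Proposition 32]{MPU06}.
\end{remark}

\begin{remark}
Let $\eps_0$ be a standard Wiener process on $\Sp=[0,1]$ and let $d>1/2$ be continuous. By Corollary~\ref{cor:1}, the normalized sums converge in distribution for the supremum norm over space and time. At a point $s$ the limit is a multiple of fractional Brownian motion with Hurst index $\max(3/2-d(s),1/2)$. For $d(s)=3/4+s/2$ all three types of memory occur. For $d(s)=3/4+s/4$ we have $d<1$ almost everywhere, and yet Corollary~\ref{cor:2} shows that $n^{-H}S_n$ is not tight in $L^2[0,1]$.
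\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm}]
Clearly (iv) implies (iii), and (iii) implies (ii). We prove the following:
\begin{enumerate}[(a)]
\item (i) implies (iv) and \eqref{eq:cov};
\item (ii) implies (i) when $\eps_0$ is symmetric;
\item the symmetry in (b) can be dropped.
\end{enumerate}

For part (a), we write the partial sums as a linear image of the random walk of the innovations. This device is familiar for real sequences; see Konstantopoulos and Sakhanenko~\cite{KS} and Yu~\cite{Yu}. For a scalar exponent, the weights $h_n^{-1}i^{-D}$, $i\le n$, have total mass one, so short lags are controlled by the modulus of continuity of the walk. For operators, $\sum_{i\le n}\|h_n^{-1}i^{-D}\|$ may be unbounded, and we use the next inequality instead. Its proof adapts the truncation level to the scale, an idea known from chaining with brackets (Ossiander~\cite{Oss}).

\begin{prp}\label{prp:max}
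Let $\eps_0$ be centred, with $N:=\kappa(\eps_0)+\Lambda(\eps_0)<\infty$. Let $\delta=2^{-r_0}$ for an integer $r_0\ge0$, and let $1\le M\le\delta n$. Suppose that $Q_1,\ldots,Q_M\in L(\B)$ satisfy $\|Q_i\|\le1$ and $\|Q_{i+1}-Q_i\|\le1/i$. Then, with an absolute constant $C$,
\begin{equation*}
n^{-1/2}\E\max_{0\le k\le n}\Big\|\sum_{i=1}^MQ_i\eps_{k+1-i}\Big\|\le C\delta^{1/8}N+C\rho_n,\qquad\rho_n:=n^{-1/2}\E\max_{-n<j\le n}\|\eps_j\|.
\end{equation*}
Moreover, $\rho_n\le3\Lambda(\eps_0)$, and $\rho_n\to0$ if $x^2P(\|\eps_0\|>x)\to0$.
\end{prp}
\begin{proof}
The claims about $\rho_n$ follow from
\[\rho_n\le\int_0^\infty\min\{1,2nP(\|\eps_0\|>y\sqrt n)\}\,\mathrm dy\]
and dominated convergence.

Subtracting an independent copy of the innovations does not decrease the left-hand side of the main inequality, by Jensen's inequality. It increases $N$ and $\rho_n$ by at most an absolute factor. After scaling, we may thus assume that $\eps_0$ is symmetric and $N\le1$.

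The lags $1,\ldots,M$ are partitioned into the intervals
\[I_r:=\{i\le M:2^{-r-1}n<i\le2^{-r}n\},\qquad r\ge r_0,\quad2^r\le n.\]
Put $\tau_r:=2^{-r/4}\sqrt n$ and $\eps_j^{[r]}:=\eps_j\one\{\|\eps_j\|\le\tau_r\}$. For $i\in I_r$ we split $\eps_{k+1-i}$ into $\eps^{[r]}_{k+1-i}$ and a remainder.

\emph{The truncated terms.} Fix $r$ and let $\ell:=\lfloor2^{-r}n\rfloor$. Cover $\{1-n,\ldots,n\}$ by at most $5\cdot2^r$ consecutive blocks of length $\ell$. Let $Y_b$ be the largest norm of a sum of the $\eps_j^{[r]}$ over an initial segment of block $b$. We have $v((Q_i)_{i\in I_r})\le2$ and $|I_r|\le\ell$, and an interval of length at most $\ell$ meets at most two blocks. Hence \eqref{eq:abel} gives
\begin{equation*}
\max_{0\le k\le n}\Big\|\sum_{i\in I_r}Q_i\eps^{[r]}_{k+1-i}\Big\|\le8\max_bY_b.
\end{equation*}
Since $P(\|\eps_0\|>x)\le x^{-2}$, we have $\E\|\eps_0^{[r]}\|^4\le2\tau_r^2$. The three statements of (F4) now yield
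\[\E Y_b^4\le C(\ell^2+\ell\tau_r^2)\le Cn^22^{-3r/2}.\]
Therefore $\E\max_bY_b\le(\sum_b\E Y_b^4)^{1/4}\le C2^{-r/8}\sqrt n$. The sum of these bounds over $r\ge r_0$ is at most $C\delta^{1/8}\sqrt n$.

\emph{The remainders.} Put $x_j:=\|\eps_j\|/\sqrt n$ and $\theta_i:=(i/n)^{1/4}$. For $i\in I_r$ we have $\tau_r\ge\theta_i\sqrt n$. So the sum of the remainder terms at time $k$ has norm at most $\sqrt n\sum_{j\in\Gamma_k}x_j$, where
\[\Gamma_k:=\{j:1\le k+1-j\le M,\ x_j>\theta_{k+1-j}\}.\]
Divide $\Gamma_k$ into classes according to the interval $(2^{m-1},2^m]$, $m\in\mathbb Z$, that contains $x_j$. The smallest indices of the classes contribute at most $4\max_jx_j$ in total. Any other $j\in\Gamma_k$ shares its class with an index $j-a$, where $1\le a\le M$. Then $x_{j-a}>\theta_{k+1-j+a}>\theta_a$ and $x_j>x_{j-a}/2>\theta_a/2$. Consequently,
\begin{equation*}
\max_{0\le k\le n}\sum_{j\in\Gamma_k}x_j\le4\max_{-n<j\le n}x_j+\sum_{j=1-n}^n\sum_{a=1}^Mx_j\one\{x_j>\theta_a/2\}\one\{x_{j-a}>\theta_a\}.
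\end{equation*}
For $\theta>0$ we have $P(x_j>\theta)\le1/(n\theta^2)$ and $\E x_j\one\{x_j>\theta\}\le2/(n\theta)$. By independence, the double sum has expectation at most
\[\frac8n\sum_{a=1}^M(a/n)^{-3/4}\le32\delta^{1/4}.\qedhere\]
\end{proof}

The next proposition shows that the long lags reproduce a sum of $n$ independent copies of a tail of $X_0$. This is the reason for condition (i). For $L\ge1$ put
\begin{equation*}
U_{n,L}:=n^{-1/2}\sum_{q=1}^n\sum_{m\ge L}m^{-D}\eps_{1-mn-q}.
\end{equation*}
The $n$ inner series are independent copies of $X^{(L)}$.
\begin{prp}\label{prp:past}
Let $\kappa(\eps_0)<\infty$. For integers $L\ge2$ and $0\le l\le n$,
\begin{equation*}
\sum_{j>Ln}(j+l)^{-D}\eps_{1-j}=\sqrt n\,n^{-D}(U_{n,L}+\Delta_{n,L,l}),\qquad\E\|\Delta_{n,L,l}\|\le CL^{-\gamma},
\end{equation*}
where $C$ does not depend on $n$, $L$ or $l$.
\end{prp}
\begin{proof}
Write $j=mn+q$ with $m\ge L$ and $1\le q\le n$. The identity holds with
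\begin{equation*}
\Delta_{n,L,l}:=n^{-1/2}\sum_{m\ge L}\sum_{q=1}^n\Big[\Big(m+\frac{q+l}n\Big)^{-D}-m^{-D}\Big]\eps_{1-mn-q}.
\end{equation*}
For fixed $m$, the sequence of operators in brackets has $v\le Cm^{-1-\gamma}$ by \eqref{eq:decay}. By \eqref{eq:abel}, the inner sum has expected norm at most $Cm^{-1-\gamma}\sqrt n$. It remains to sum over $m\ge L$.
\end{proof}

We can now prove part (a). Assume (i), so that $\eps_0\in\CLT(\B)$ by Proposition~\ref{prp:X}. Define $T_j$, $j\in\mathbb Z$, by $T_0=0$ and $T_j-T_{j-1}=\eps_j$. Lag $i$ contributes $i^{-D}(T_{k+1-i}-T_{1-i})$ to $S_k$. Since $T_k-T_{k+1-i}=\sum_{l=1}^{i-1}\eps_{k+1-l}$, we have
\begin{equation}\label{eq:BN}
\sum_{i=1}^Mi^{-D}(T_{k+1-i}-T_{1-i})=h_MT_k-R_k+R_0,\qquad R_k:=\sum_{l=1}^M(h_M-h_l)\eps_{k+1-l}.
\end{equation}
This is the Beveridge--Nelson decomposition (see Phillips and Solo~\cite{PS}).

Fix an integer $L\ge2$, put $\delta:=2^{-L}$ and $M:=\lfloor\delta n\rfloor$, and let $n$ be large. Let $W_n$ be the polygonal line on $[-L,1]$ with vertices $(j/n,T_j/\sqrt n)$. Define linear maps from $C([-L,1];\B)$ to $C([0,1];\B)$ by
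\begin{align*}
\Psi_{n,L}w(t)&:=h_n^{-1}h_Mw(t)+\sum_{M<i\le Ln}h_n^{-1}i^{-D}\Big[w\Big(t-\frac{i-1}n\Big)-w\Big(-\frac{i-1}n\Big)\Big],\\
\Psi_Lw(t)&:=\delta^Aw(t)+\int_\delta^LAx^{A-I}[w(t-x)-w(-x)]\,\mathrm dx.
\end{align*}
By \eqref{eq:rv}, the maps $\Psi_{n,L}$ are bounded uniformly in $n$. By \eqref{eq:rv} and uniform continuity, $\Psi_{n,L}w\to\Psi_Lw$ for each $w$. Hence $\Psi_{n,L}w_n\to\Psi_Lw$ whenever $w_n\to w$. By (F3), $W_n\Rightarrow W$, where $W$ is a two-sided Wiener process with the covariance of $\eps_0$. The extended continuous mapping theorem gives
\[\Psi_{n,L}W_n\Rightarrow G_L:=\Psi_LW,\]
and $G_L$ is centred Gaussian.

The difference $n^{-1/2}h_n^{-1}\zeta_n-\Psi_{n,L}W_n$ is linear between the points $k/n$. By \eqref{eq:BN}, its value at $k/n$ is
\begin{equation}\label{eq:diff}
n^{-1/2}h_n^{-1}(R_0-R_k)+\sum_{l=1}^kn^{-1/2}h_n^{-1}\sum_{i>Ln}i^{-D}\eps_{l+1-i}.
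\end{equation}
By Proposition~\ref{prp:h}(ii), a fixed multiple of the operators $h_n^{-1}(h_M-h_l)$ satisfies the assumptions of Proposition~\ref{prp:max}. This bounds the first term of \eqref{eq:diff} uniformly in $k$. By stationarity and Proposition~\ref{prp:past}, each of the at most $n$ summands of the second term has expected norm at most $n^{-1}\|P_n\|(\kappa(X^{(L)})+CL^{-\gamma})$. Thus
\begin{equation*}
\limsup_{n\to\infty}\E\big\|n^{-1/2}h_n^{-1}\zeta_n-\Psi_{n,L}W_n\big\|_\infty\le C\big(2^{-L/8}+\kappa(X^{(L)})+L^{-\gamma}\big),
\end{equation*}
with $C$ independent of $L$. The right-hand side tends to zero by Proposition~\ref{prp:X}(ii). Now (F5) gives (iv), together with $G_L\Rightarrow\mathcal G$. It follows that $\mathcal G$ is centred Gaussian and that the covariances of $G_L$ converge to those of $\mathcal G$.

To compute them, put $F_L(x):=F(\min(\max(x,\delta),L))$ for $x>0$ and $F_L(x):=0$ for $x\le0$. Then $G_L(t)=\int_{[0,L]}\mathrm dF_L(x)[W(t-x)-W(-x)]$. By Fubini's theorem, the covariance of $G_L$ is given by \eqref{eq:cov} with the kernel $F_L(t-u)-F_L(-u)$ in place of $k_t(u)$.

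This kernel equals $k_t(u)\one\{u>1-L\}$ outside two sets. On $[-\delta,0]\cup[t-\delta,t]$ both kernels are bounded uniformly in $L$. On $[-L,1-L]$ its norm is at most $CL^{-\gamma}$, because $F'(x)=Ax^{-D}$ for $x\ge1$. The covariance form of $\eps_0$ is bounded, being that of $W(1)$. Hence the covariance of $G_L$ differs by $o(1)$ from the integral in \eqref{eq:cov} taken over $u>1-L$. The case $f=g$, $t=t'$ shows that the full integral is finite. The Cauchy--Schwarz inequality then gives absolute convergence in general, and \eqref{eq:cov} follows. Part (a) is proved.

We turn to part (b). Assume (ii), let $\eps_0$ be symmetric, and write
\begin{equation}\label{eq:Z}
Z_n:=n^{-1/2}h_n^{-1}S_n=n^{-1/2}h_n^{-1}\sum_{j=1}^nh_{n+1-j}\eps_j+n^{-1/2}h_n^{-1}\sum_{j\ge1}\sum_{l=1}^n(j+l)^{-D}\eps_{1-j}.
\end{equation}
We first recover the central limit theorem for the innovations.
\begin{prp}\label{prp:inn}
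If $\eps_0$ is symmetric and $\{Z_n\}$ is tight, then $\eps_0\in\CLT(\B)$.
\end{prp}
\begin{proof}
Let $n=2\nu$ with $\nu\ge n_0$. For $j\le\nu$ put
\[V_j:=n^{-1/2}h_n^{-1}\sum_{i=1}^jh_{n+1-i}\eps_i,\qquad c_j:=h_nh_{n+1-j}^{-1}.\]
Then $c_j(V_j-V_{j-1})=n^{-1/2}\eps_j$. Summation by parts and the definition of $P_n$ give
\begin{equation}\label{eq:inv}
n^{-1/2}\sum_{j=1}^\nu\eps_j=c_\nu V_\nu-\sum_{j<\nu}(c_{j+1}-c_j)V_j,\qquad c_{j+1}-c_j=\frac{c_{j+1}P_{n+1-j}}{n+1-j}.
\end{equation}
Let $\mathcal K$ be the set of all the operators $c_\nu$ and $\nu(c_{j+1}-c_j)$, $j<\nu$, as $\nu$ varies. Each $\nu$ contributes finitely many. By Proposition~\ref{prp:h}(iii), their largest distance from the compact set
\[\{x^A:1\le x\le2\}\cup\{yx^AA:1\le x\le2,\ 0\le y\le1\}\]
tends to zero as $\nu\to\infty$. So $\mathcal K$ is relatively compact in $L(\B)$.

Given $\eta>0$, choose a compact absolutely convex $K\subset\B$ with $P(Z_n\notin K)\le\eta$ for all $n$. The closed absolutely convex hull $K'$ of $\{Qy:Q\in\mathcal K,\ y\in K\}$ is compact by Mazur's theorem. The variable $Z_n-V_\nu$ is symmetric and independent of $V_1,\ldots,V_\nu$. By L\'evy's inequality, all the $V_j$ lie in $K$ with probability at least $1-2\eta$. On this event \eqref{eq:inv} shows that $n^{-1/2}\sum_{j=1}^\nu\eps_j\in2K'$. The claim follows from (F1).
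\end{proof}

For $L\ge2$, let $Y_{n,L}$ be the part of the last series in \eqref{eq:Z} with $j>Ln$, including its normalization. It is symmetric and independent of the symmetric variable $Z_n-Y_{n,L}$. So $\{Y_{n,L}\}_n$ is tight by L\'evy's inequality. Since $\kappa(\eps_0)<\infty$ by Proposition~\ref{prp:inn}, Proposition~\ref{prp:past} gives
\begin{equation*}
Y_{n,L}=P_n(U_{n,L}+\bar\Delta_{n,L}),\qquad\bar\Delta_{n,L}:=\frac1n\sum_{l=1}^n\Delta_{n,L,l},\qquad\E\|\bar\Delta_{n,L}\|\le CL^{-\gamma}.
\end{equation*}
With $J$ and $J_n$ from Proposition~\ref{prp:h}(iv), we obtain
\begin{equation*}
JU_{n,1}=J(U_{n,1}-U_{n,L})+J_nY_{n,L}-J\bar\Delta_{n,L}.
\end{equation*}
For fixed $L$ the first term is tight, because $\sum_{m<L}m^{-D}\eps_{1-m}\in\CLT(\B)$. The second is tight because $J_n$ converges. By (F5), $\{JU_{n,1}\}$ is tight, which means that $JX_0\in\CLT(\B)$. Proposition~\ref{prp:X}(iii) with $Q=I-J$ gives $(I-J)X_0\in\CLT(\B)$. Adding the two proves part (b).

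Finally, we prove part (c). Assume (ii), and build $X_k'$ from an independent copy $\{\eps_k'\}$ of the innovations. The process $X_k-X_k'$ has symmetric innovations and satisfies (ii). By part (b), $X_0-X_0'\in\CLT(\B)$. Hence $X_0$ is integrable and
\[X_0-\E X_0=\E[X_0-X_0'\mid X_0]\in\CLT(\B).\]
By Proposition~\ref{prp:X}(i), $X_k-\E X_0$ is the series \eqref{eq:X} with the innovations $\eps_k-\E\eps_0$. By part (a), $n^{-1/2}h_n^{-1}(S_n-n\E X_0)$ is tight. Comparison with (ii) shows that $\sqrt n\,h_n^{-1}\E X_0$ is bounded. Proposition~\ref{prp:X}(i) now gives $\E\eps_0=\lim_nh_n^{-1}\E X_0=0$, and then $\E X_0=0$. This proves part (c) and the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:2}]
For $q\ge3$, let $\Pi_q$ be multiplication by the indicator of $\Sp_q:=\{\re d\le1-1/q\}$. On the range of $\Pi_q$ condition (D2) holds, $n^{-H}=P_n^{-1}n^{-1/2}h_n^{-1}$, and $P_n$ converges to the invertible operator $I-D$. By Theorem~\ref{thm}, $\Pi_qn^{-H}S_n$ is tight if and only if $\Pi_qX_0$ is centred and square integrable. In that case $\Pi_qn^{-H}\zeta_n\Rightarrow\mathcal G_q$, where $\mathcal G_q$ is centred Gaussian. Summing \eqref{eq:cov} over an orthonormal basis, with the factor $(I-D)^{-1}$ included, gives
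\begin{equation*}
\E\|\mathcal G_q(1)\|^2=\int_{\Sp_q}\sigma^2w(d)\,\mathrm d\mu,\qquad w(z):=\frac1{|1-z|^2(3-2\re z)}+\int_0^\infty\Big|\int_x^{x+1}y^{-z}\,\mathrm dy\Big|^2\mathrm dx.
\end{equation*}
Since $d$ is bounded, there is $x_0\ge1$ such that $|(y/x)^{-d}-1|\le1/2$ whenever $x_0\le x\le y\le x+1$. Therefore
\begin{equation}\label{eq:w}
w(d)\ge\frac1{2|1-d|^2}+\frac1{4x_0(2\re d-1)}.
\end{equation}

Suppose that $n^{-H}S_n$ is tight, and let $Y$ be a limit in distribution along a subsequence. Then $\Pi_qY$ has the law of $\mathcal G_q(1)$, and $\Pi_qY\to Y$. So $Y$ is Gaussian, and $\int\sigma^2w(d)\,\mathrm d\mu=\E\|Y\|^2<\infty$. By \eqref{eq:w}, both integrals in \eqref{eq:sharp} are finite. In particular $\eps_0$ is square integrable. Each $\Pi_q\eps_0$ is centred by Proposition~\ref{prp:X}, so $\E\eps_0=0$.

Conversely, assume \eqref{eq:sharp}. Then $X_0$ is centred and square integrable, so $\Pi_qn^{-H}\zeta_n\Rightarrow\mathcal G_q$ for every $q$. We claim that
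\begin{equation}\label{eq:unif}
\E\max_{k\le n}\|n^{-H}S_k\|\le C\Big(\int_\Sp\frac{\sigma^2}{|1-d|^2}\,\mathrm d\mu\Big)^{1/2}+\Big(\int_\Sp\frac{\sigma^2}{2\re d-1}\,\mathrm d\mu\Big)^{1/2},
\end{equation}
where $C$ depends only on $\sup|d|$. For the innovations $(I-\Pi_q)\eps_k$ the right-hand side tends to zero as $q\to\infty$. Thus (F5) completes the proof once \eqref{eq:unif} is known.

Put $\xi_j:=\eps_j/(1-d)$. For $0\le l\le n$, let $Q_l$ be multiplication by $(1-d)n^{d-1}\sum_{l<i\le n}i^{-d}$. For $l\ge1$, the sum differs from $\int_l^nx^{-d}\,\mathrm dx$ by at most $|d|\sum_ii^{-3/2}$. So the multiplier differs from $1-(l/n)^{1-d}$ by a bounded amount. Also $\|Q_{l+1}-Q_l\|\le C/(l+1)$ for $0\le l<n$. Hence $\|Q_l\|\le C$ for all $l$. By \eqref{eq:BN} with $M=n$, the lags $i\le n$ contribute
\begin{equation*}
n^{-1/2}\Big(Q_0\sum_{j=1}^k\xi_j-\sum_{l=1}^nQ_l\xi_{k+1-l}+\sum_{l=1}^nQ_l\xi_{1-l}\Big)
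\end{equation*}
to $n^{-H}S_k$. In a Hilbert space, $\kappa(\xi_0)$ and $\Lambda(\xi_0)$ are at most $(\E\|\xi_0\|^2)^{1/2}$. Doob's inequality and Proposition~\ref{prp:max} with $\delta=1$ therefore give the first term of \eqref{eq:unif}. For the remaining lags and each $l\le n$, orthogonality gives
\begin{equation*}
\E\Big\|n^{-H}\sum_{i>n}i^{-D}\eps_{l+1-i}\Big\|^2=\int_\Sp\sigma^2n^{2\re d-3}\sum_{i>n}i^{-2\re d}\,\mathrm d\mu\le\frac1{n^2}\int_\Sp\frac{\sigma^2}{2\re d-1}\,\mathrm d\mu.
\end{equation*}
Taking square roots and summing over $l$ gives the second term.
\end{proof}

\end{document}
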